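# Sharp Lower Bounds for the Finite-Region LMI Design of Iterative Learning Control for Stable SISO Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Cosentino, Merola, Romano and Amato have used the finite-region stability (FRS) of 2D-systems to design P-type iterative learning control (ILC) laws. Their linear matrix inequalities (LMIs) let both the gain and the Lyapunov matrix vary with time and iteration. We determine what this design can certify on long trials, for stable time-invariant single-input single-output (SISO) plants of relative degree one. Asymptotically, it certifies no more than one constant gain does in an exponentially weighted norm. In particular, unless the delay-free plant is strictly positive real, any fixed error reduction costs a number of iterations proportional to the trial length $T$. When the plant is not positive real, we find the exact constant. We then show that the learning law itself can do much better. For minimum-phase plants, an explicit periodic gain meets a tolerance $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, independently of $T$. For plants with arbitrary zeros and a nonzero second Markov parameter, we find the threshold tolerance for learning with gains and iteration counts that are bounded in $T$. Finally, for $y(t+1)=u(t)+u(t-1)$, the best tolerance certified after $N\le T$ iterations is exactly $\sqrt{1-N/T}$, while the best achievable one tends to $1/\sqrt{N+1}$ as $T\to\infty$.

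## I. Introduction

Finite-time stability asks that trajectories starting in one ellipsoid stay in another over a bounded interval. For linear 1D-systems, time-varying quadratic Lyapunov functions characterize it exactly, through difference LMIs (DLMIs) [1].

Its counterpart for 2D-systems is FRS. In [2], a sufficient DLMI condition for FRS is derived from a block-diagonal Lyapunov matrix which varies over the region. Constant block-diagonal matrices are known to be conservative for asymptotic stability [3]. However, the condition of [2] has new unknowns at every grid point, and the 1D theory suggests that these might close most of the gap.

The main application in [2] is ILC [4], [5], written as a 2D-system following [6]. A P-type gain $K(t,k)$ is designed so that, after $N$ iterations, the tracking error is within tolerance at each of the $T$ samples of the trial. A constant gain already cancels the error in $T$ iterations, by correcting one sample at a time. The question is therefore how far below $T$ the design can go, and how far below $T$ one can go at all.

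Our first and main contribution answers the first question for stable time-invariant SISO plants of relative degree one. Let $g(z)=\sum_{j\ge0}CA^jB\,z^j$, normalized by $g(0)=1$, and let

$$\mu(r):=\min_{K\in\mathbb R}\ \max_{|z|=r}|1-Kg(z)|,\qquad 0<r\le1. \tag{1}$$

If $g$ is not strictly positive real, the DLMIs need $\Theta(T)$ iterations to certify any fixed error reduction. If $g$ is not positive real, they need $(\tau_*+o(1))T$ iterations, where

$$\tau_*:=\inf\left\{\frac{\ln r}{\ln\mu(r)}:\ 0<r<1,\ \mu(r)<1\right\}. \tag{2}$$

These bounds cover all gains, Lyapunov matrices and intermediate weights. There are minimum-phase plants with $\tau_*=1$, for which the design is asymptotically no faster than sample-by-sample correction.

Our second contribution shows how much the same learning law can gain once the DLMIs are dropped. If the plant and its inverse have exponentially decaying impulse responses, a periodic gain converges geometrically, uniformly in $T$. This also holds for square time-varying plants of relative degree one. In the stable time-invariant SISO case with $CAB\ne0$, we then show that the threshold tolerance for bounded gains and boundedly many iterations is $(1-\prod|\zeta_i|^2)^{1/2}$, where the $\zeta_i$ are the zeros of $g$ in the open unit disc.

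Section II states the problem and gives two lemmas. Section III proves the lower bound and compares it with the literature. Section IV constructs the faster gains and gives examples. Section V concludes.

**Notation.** Matrix inequalities are in the sense of quadratic forms. We write $X^\top$ for the transpose, $x_+=\max(x,0)$, and $S$ for the lower shift matrix. The norm $\|X\|_{2\to\infty}$ is the largest Euclidean norm of a row of $X$. The $H^2$ norm of a power series is the Euclidean norm of its coefficient sequence.

## II. Preliminary Definitions and Results

### A. ILC as a 2D-System

Consider the plant $x(t+1)=Ax(t)+Bu(t)$, $y(t)=Cx(t)$, restarted from the same state at each iteration $k$. Let $e(t,k)=y_r(t)-y(t,k)$, $1\le t\le T$, be the tracking error. The learning law is

$$u(t,k+1)=u(t,k)+K(t,k)\,e(t+1,k). \tag{3}$$

With $\eta(t,k)=x(t-1,k+1)-x(t-1,k)$, we have $\eta(1,k)=0$ and the Roesser model [2], [6]

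$$\begin{pmatrix}\eta(t+1,k)\\ e(t,k+1)\end{pmatrix}=\mathcal A(t,k)\begin{pmatrix}\eta(t,k)\\ e(t,k)\end{pmatrix},\qquad 
\mathcal A(t,k)=\begin{pmatrix}A&BK(t-1,k)\\-CA&I-CBK(t-1,k)\end{pmatrix}. \tag{4}$$

Stack the errors of iteration $k$ into a vector $e_k$. Then

$$e_{k+1}=M_ke_k,\qquad M_k:=I-GD_k,\qquad E_N:=M_{N-1}\cdots M_0,$$

where $D_k=\operatorname{diag}(K(0,k),\dots,K(T-1,k))$, and $G$ is lower triangular with entries $G_{ts}=g_{t-s}$, $g_j:=CA^jB$.

The following assumption is in force everywhere except in Theorem 2.

**Assumption 1.** The plant is SISO, time-invariant and of order $n$. The matrix $A$ is Schur stable, $CB\neq0$, and $g$ is not constant.

We rescale the input so that $g_0=1$, and denote by $m\ge1$ the first positive index with $g_m\ne0$. We call $g$ *positive real* if $\operatorname{Re}g\ge0$ on $|z|=1$, and *strictly positive real* (SPR) if $\operatorname{Re}g>0$ there. We call it *minimum-phase* if it has no zero in $|z|\le1$.

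The function $\mu$ in (1) is nondecreasing by the maximum principle, and $\mu\le1$. Since $g$ has mean $1$ on each circle, $\mu(r)<1$ holds exactly when $\operatorname{Re}g>0$ on $|z|=r$. Taking $K=1$ gives $\mu(r)=O(r^m)$, while Parseval's identity gives

$$\mu(r)^2\ge\min_K\big[(1-K)^2+K^2g_m^2r^{2m}\big]\ge \frac{g_m^2r^{2m}}{1+g_m^2}.$$

Hence the function

$$\lambda(p):=-2\ln\mu(e^{-p/2}),\qquad p\ge0,$$

is nonnegative and nondecreasing, and

$$\lambda(p)=mp+O(1). \tag{5}$$

### B. Certified and Achievable Tolerances

After a Schur complement and the substitution of the gain, the design conditions of [2, Theorem 2] read as follows. One seeks positive definite matrices $Q(t,k)=\operatorname{diag}(Q_1(t,k),Q_2(t,k))$ such that, for $1\le t\le T$ and $0\le k\le N$,

$$\mathcal A(t,k)Q(t,k)\mathcal A(t,k)^\top<\operatorname{diag}\big(Q_1(t+1,k),Q_2(t,k+1)\big), \tag{6a}$$

$$Q_2(t,0)\ge\tilde R(t)^{-1},\qquad Q_2(t,k)<\tilde\Gamma(t,k)^{-1}. \tag{6b}$$

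These conditions guarantee that $\sum_t\tilde R(t)e(t,0)^2\le1$ implies $\tilde\Gamma(t,N)e(t,N)^2<1$ for all $t$. The weights $\tilde\Gamma(t,k)$ with $k<N$ are left to the designer.

For $\tilde R=1$ and $\tilde\Gamma(t,N)=\varepsilon^{-2}$, the guaranteed property is precisely $\|E_N\|_{2\to\infty}<\varepsilon$.

**Definition 1.** Let $N\ge1$. The *certified tolerance* $\varepsilon_{\rm LMI}(T,N)$ is the infimum of those $\varepsilon>0$ for which (6) is feasible with $\tilde R=1$ and $\tilde\Gamma(t,N)=\varepsilon^{-2}$, for some gains and some positive intermediate weights. We also set

$$N_{\rm LMI}(T,\varepsilon):=\min\{N:\varepsilon_{\rm LMI}(T,N)<\varepsilon\},\qquad \varepsilon_{\rm opt}(T,N):=\inf_K\|E_N\|_{2\to\infty}.$$

**Problem 1.** Determine $\varepsilon_{\rm LMI}$ and $N_{\rm LMI}$ for long trials, and compare them with what the law (3) can achieve.

**Remark 1.** Decreasing $\tilde R$ makes (6) harder to satisfy, so our lower bounds hold whenever $\tilde R(t)\le1$. For a unit step reference and zero initial state, the requirement $\sum_t\tilde R(t)e(t,0)^2\le1$ of [2] forces this inequality. For that task, the lower bounds therefore cover every admissible initial weight.

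### C. Two Technical Lemmas

The first lemma eliminates $Q_1$. It is a form of the finite-horizon bounded real lemma, and we include the standard argument.

**Lemma 1.** For given gains, the conditions of Definition 1 are feasible if and only if there are positive diagonal matrices $Y_k=\operatorname{diag}(Y_k(1),\dots,Y_k(T))$ with

$$Y_0\ge I,\qquad M_kY_kM_k^\top<Y_{k+1}\quad(0\le k<N),\qquad Y_N<\varepsilon^2I. \tag{7}$$

*Proof.* Put $Y_k(t)=Q_2(t,k)$ and fix $k$. Consider the adjoint recursion $(\xi_t;\chi_t)=\mathcal A(t,k)^\top(\xi_{t+1};w_t)$. If $\xi_{T+1}=0$, then $\chi=M_k^\top w$. Condition (6a) says that

$$\xi_t^\top Q_1(t,k)\xi_t+Y_k(t)\chi_t^2<\xi_{t+1}^\top Q_1(t+1,k)\xi_{t+1}+Y_{k+1}(t)w_t^2 \tag{8}$$

whenever $(\xi_{t+1},w_t)\ne0$. Summing over $t$ gives $M_kY_kM_k^\top<Y_{k+1}$.

Conversely, assume this inequality and let

$$\Phi_t:=\sum_{s=1}^t\big(Y_k(s)\chi_s^2-Y_{k+1}(s)w_s^2+\delta w_s^2+\delta|\xi_s|^2\big).$$

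For small $\delta>0$, the form $\Phi_T$ is negative definite in $w$ when $\xi_{T+1}=0$. Taking $w_s=0$ for $s>t$ shows that $\Phi_t$ is negative definite in $w_1,\dots,w_t$ when $\xi_{t+1}=0$. We can therefore define, for $0\le t\le T$,

$$\xi_{t+1}^\top Q_1(t+1,k)\xi_{t+1}:=\delta|\xi_{t+1}|^2+\max_{w_1,\dots,w_t}\Phi_t .$$

The choice $w=0$ shows that $Q_1\ge\delta I$. Maximizing over $w_1,\dots,w_{t-1}$ only gives (8), with slack at least $\delta(|\xi_{t+1}|^2+w_t^2)$. Finally, (6a) at $k=N$ is met by taking $Y_{N+1}$ large, and the intermediate constraints in (6b) by taking the weights small. ∎

The second lemma eliminates the gains. From now on we set $Y_k(t)=0$ for $t\le0$.

**Lemma 2.** There is a constant $c\ge1$, depending only on the plant, such that any two consecutive matrices $Y=Y_k$ and $Y'=Y_{k+1}$ in (7) have the following properties.

a) Let $p\ge0$ and $-\infty\le t_0\le b\le T-n$. Let $\omega>0$ satisfy $\omega(t-1)\le e^p\omega(t)$ for $t_0<t\le b$. Then

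$$\sum_{t=t_0}^b\omega(t)Y(t)\le e^{\lambda(p)}\Big[\sum_{t=t_0}^b\omega(t)Y'(t)+c\,\omega(b)\sum_{j=1}^nY'(b+j)\Big]. \tag{9}$$

b) For $t\le T-m$,

$$Y(t)\le Y'(t)+g_m^{-2}\,Y'(t+m). \tag{10}$$

*Proof.* It suffices to treat $t_0\ge1$ in a) and $t\ge1$ in b). Write $K_t=K(t-1,k)$. For every complex sequence $w$ supported in $[1,T]$, (7) gives

$$\sum_tY(t)\Big|w_t-K_t\sum_{j\ge0}g_jw_{t+j}\Big|^2\le\sum_tY'(t)|w_t|^2. \tag{11}$$

For b), take $w_t=1$, $w_{t+m}=-1/g_m$, and all other entries zero. The term of index $t$ on the left is then $Y(t)$.

For a), the Cayley–Hamilton theorem gives

$$\sum_{j\ge1}z^jA^j=\sum_{j=1}^n\alpha_j(z)A^j,\qquad |z|\le1,$$

where each $\alpha_j$ is a polynomial divided by $\det(I-zA)$. Choose $c\ge1$ with $|\alpha_j|^2\le c$ on the closed unit disc, for all $j$.

Let $|z|=r:=e^{-p/2}$. Take $w_t=z^{t-b}$ on $[t_0,b]$, $w_{b+j}=\alpha_j(z)$ for $1\le j\le n$, and zero elsewhere. Then $\sum_jg_jw_{t+j}=g(z)w_t$ on $[t_0,b]$, so (11) yields

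$$\sum_{t=t_0}^be^{p(b-t)}Y(t)\,|1-K_tg(z)|^2\le\sum_{t=t_0}^be^{p(b-t)}Y'(t)+c\sum_{j=1}^nY'(b+j). \tag{12}$$

The integral $\int|1-Kg|^2d\nu$ is convex and continuous in $K$. It is affine and continuous in $\nu$ on the weak-$*$ compact convex set of probability measures on $|z|=r$. By the minimax theorem [7], the infimum over $K$ and the maximum over $\nu$ commute. Hence a single measure $\nu$ satisfies

$$\int|1-Kg|^2d\nu\ge\mu(r)^2=e^{-\lambda(p)}\qquad\text{for every real }K.$$

Integrating (12) against $\nu$ proves (9) for $\omega(t)=e^{p(b-t)}$.

For a general weight, $\omega(t)e^{p(t-b)}$ is positive and nondecreasing. Thus $\omega$ is a nonnegative combination of the functions $e^{p(b-t)}\mathbf 1_{[s,b]}(t)$, $t_0\le s\le b$, with coefficients summing to $\omega(b)$. Adding the corresponding inequalities gives (9). ∎

## III. A Sharp Lower Bound for the DLMI Design

The next result gives an upper bound, obtained with one constant gain, and shows that it is sharp in three regimes.

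**Theorem 1.** Under Assumption 1,

$$\varepsilon_{\rm LMI}(T,N)\le\inf_{0<r\le1}\mu(r)^Nr^{1-T}. \tag{13}$$

In particular, $\varepsilon_{\rm LMI}(T,N)=0$ for $N\ge T/m$. Moreover:

i) There is a constant $V$, depending only on the plant, such that for all $T$ and $N$

$$\varepsilon_{\rm LMI}(T,N)^2\ge\mu(1)^{2N}\Big(1-\frac{V(N+1)}T\Big).$$

Hence $\varepsilon_{\rm LMI}(T,N)\to\mu(1)^N$ as $T\to\infty$ with $N$ fixed. If $g$ is not SPR, then $N_{\rm LMI}(T,\varepsilon)\ge(1-\varepsilon^2)T/V-1$.

ii) If $T\to\infty$ and $N/T\to\tau\in(0,1/m)$, then

$$\varepsilon_{\rm LMI}(T,N)^{1/T}\to\inf_{0<r\le1}\frac{\mu(r)^\tau}{r}.$$

iii) If $g$ is not positive real, then $0<\tau_*\le1/m$ and, for every fixed $\varepsilon\in(0,1)$,

$$\lim_{T\to\infty}\frac{N_{\rm LMI}(T,\varepsilon)}T=\tau_*.$$

*Proof.* The proof has four steps. Steps 2 and 3 start from an arbitrary solution of (7) and test it against a weight that travels along the time axis as $k$ increases. The weight must vanish beyond $T$, and no a priori bound on the intermediate matrices $Y_k$ is available.

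**Step 1: the upper bound.** Use the constant gain $K$ which attains $\mu(r)$. For $\bar\mu>\mu(r)$, let $Y_k(t)=\bar\mu^{2k}r^{2(1-t)}$. The matrix $Y_k^{-1/2}M_kY_k^{1/2}$ is Toeplitz with symbol $1-Kg(rz)$, so its spectral norm is at most $\mu(r)$. Thus (7) holds for every $\varepsilon>\bar\mu^Nr^{1-T}$, which proves (13). If $mN\ge T$, let $r\to0$ and use $\mu(r)=O(r^m)$.

**Step 2: proof of i).** Let $\kappa=1-1/(2cn)$ and fix an integer $V\ge n+2cn$. For an integer $\sigma\le T-n$, let $b=\sigma-i$ with probability $(1-\kappa)\kappa^i$, $i\ge0$. Then

$$\Pr(b\ge t)=\phi_\sigma(t):=1-\kappa^{(\sigma-t+1)_+}.$$

Average (9) over $b$, with $p=0$, $\omega=1$ and $t_0=-\infty$. Inside the bracket, the coefficient of $Y'(t)$ is zero for $t>\sigma+n$. For $t\le\sigma+n$ it equals

$$\phi_\sigma(t)+c\Pr(t-n\le b<t)\le1-\tfrac12\kappa^{(\sigma-t+1)_+}\le\phi_{\sigma+V}(t),$$

where the last inequality uses $\kappa^{V-n}\le\frac12$. Therefore

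$$\mu(1)^2\sum_t\phi_\sigma(t)Y_k(t)\le\sum_t\phi_{\sigma+V}(t)Y_{k+1}(t).$$

Apply this $N$ times, starting from $\sigma=T-VN$. Since $\sum_{t\ge1}\phi_\sigma(t)\ge\sigma-V$, we obtain $\mu(1)^{2N}(T-VN-V)\le T\varepsilon^2$. This proves i), because $\mu(1)=1$ when $g$ is not SPR.

**Step 3: a weight travelling at the optimal speed.** Suppose that $a\ge0$ and $v_0,p_0>0$ satisfy

$$\lambda(p)\le a+v_0p\quad(p\ge0),\qquad\lambda(p_0)\le a. \tag{14}$$

We claim that, for every $v>v_0$, there are $\beta,\Lambda>0$, independent of $T$ and $N$, such that

$$\varepsilon_{\rm LMI}(T,N)^2\ge e^{-aN}\big(1-e^{-\beta(T-vN-\Lambda-1)}\big). \tag{15}$$

*Choice of constants.* By (5), $v>v_0\ge m$. First choose $\beta\in(0,p_0/4]$ and $\gamma\in(0,\frac12)$ such that

$$e^{v_0(q+2\beta)}\le(1-2\gamma)e^{v(q-\beta)}\qquad(q\ge p_0/2). \tag{16}$$

Next choose $q_1\ge p_0$ such that

$$g_m^{-2}e^{m(q+\beta)}\le\gamma e^{v(q-\beta)}\qquad(q\ge q_1-\beta). \tag{17}$$

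Then choose an integer $L\ge nc\,e^{n(q_1+2\beta)}/\gamma$, and set

$$\delta=\frac{\beta}{L+n+v},\qquad x_0=\frac{p_0}{2\delta},\qquad x_1=\frac{q_1}\delta,\qquad\Lambda=x_1+n.$$

Note that $x_1-x_0\ge2L$. For real $\sigma$, define

$$\omega_\sigma(t)=\exp\Big(-\beta t-\frac\delta2(t-\sigma)_+^2\Big),\qquad F_\sigma(Y)=\sum_{t\le\sigma+\Lambda}\omega_\sigma(t)Y(t).$$

We shall prove that

$$F_\sigma(Y_k)\le e^aF_{\sigma+v}(Y_{k+1})\qquad\text{whenever }\sigma+v+\Lambda\le T. \tag{18}$$

Write $\omega=\omega_\sigma$ and $q(t)=\delta(t-\sigma)_+$. The function $q$ is nondecreasing, and it changes by at most $\beta$ over a distance $L+n+v$. By convexity of $x\mapsto x_+^2$,

$$\omega(t-j)\le e^{j(q(t)+\beta)}\omega(t)\quad(j\ge0),\qquad\omega_{\sigma+v}(t)\ge e^{v(q(t)-\beta)_+}\omega(t). \tag{19}$$

*A random partition.* Choose a residue class modulo $L$ uniformly at random, and call its elements in $[\sigma+x_0,\sigma+x_1]$ *cuts*. They divide the integers $t\le\sigma+\Lambda$ into blocks, each ending at a cut, and a remainder after the last cut. The first block is a half-line, and the others have length $L$.

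On the block ending at $b$, apply (9) with $p=q(b)+\beta$. This is allowed by (19) and by $b\le\sigma+\Lambda-n\le T-n$. At each point $t$ of the remainder, apply (10) multiplied by $\omega(t)$. This is allowed because $t\le T-v\le T-m$.

Adding these inequalities and averaging over the residue class gives

$$F_\sigma(Y_k)\le\sum_t\pi(t)\,\omega(t)\,Y_{k+1}(t),$$

with coefficients $\pi(t)\ge0$ which vanish for $t>\sigma+\Lambda+m$. We bound them in two cases.

*Case a: $q(t)<p_0/2$.* Here $t$ precedes the first cut $b_1$, and $q(b_1)\le p_0/2+\beta$. Only the first block contributes, so $\pi(t)\le e^{\lambda(p_0/2+2\beta)}\le e^{\lambda(p_0)}\le e^a$.

*Case b: $q:=q(t)\ge p_0/2$.* There are at most three kinds of contribution.

- If $t$ belongs to the block ending at $b$, then $b-t<L$, so this block contributes at most $e^{\lambda(q+2\beta)}$. If $t$ belongs to the remainder, the first term of (10) contributes $1$, which obeys the same bound.
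- The last term of (9) contributes when one of $t-1,\dots,t-n$ is a cut. Each such event has probability at most $1/L$ and forces $q\le q_1+\beta$. By (19), the total is at most $(n/L)\,c\,e^{n(q_1+2\beta)}e^{\lambda(q+2\beta)}\le\gamma e^{\lambda(q+2\beta)}$.
- The last term of (10) contributes when $t-m$ is in the remainder, which forces $q\ge q_1-\beta$. By (19) and (17), this contribution is at most $\gamma e^{v(q-\beta)}$.

Using (14) and (16), we conclude that

$$\pi(t)\le\big[(1+\gamma)(1-2\gamma)+\gamma\big]e^{a+v(q-\beta)}\le e^{a+v(q-\beta)}.$$

In both cases, (19) gives $\pi(t)\omega(t)\le e^a\omega_{\sigma+v}(t)$. Since $m<v$, this proves (18).

Now apply (18) $N$ times, starting from $\sigma_0=T-\Lambda-vN$. From $Y_0\ge I$ and $Y_N<\varepsilon^2I$ we get

$$\sum_{1\le t\le\sigma_0}e^{-\beta t}\le e^{aN}\varepsilon^2\sum_{t\ge1}e^{-\beta t},$$

and (15) follows.

**Step 4: proof of ii) and iii).** Let $J(\tau)=\sup_{p\ge0}(\tau\lambda(p)-p)$. This function is nonnegative and convex. By (5) it is finite, hence continuous, on $(0,1/m)$. The limit claimed in ii) is $e^{-J(\tau)/2}$, and (13) gives the corresponding upper bound.

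For the lower bound, take $\tau<\tau'<1/m$ and any $p_0>0$. Then (14) holds with $v_0=1/\tau'$ and $a=(J(\tau')+p_0)/\tau'$. For $v\in(1/\tau',1/\tau)$ we have $T-vN\to\infty$, so (15) gives

$$\liminf T^{-1}\ln\varepsilon_{\rm LMI}(T,N)^2\ge-a\tau.$$

Letting $p_0\downarrow0$ and $\tau'\downarrow\tau$ proves ii).

If $g$ is not positive real, then $\operatorname{Re}g$ takes a negative value on some circle of radius less than $1$. Hence $\lambda(p_0)=0$ for some $p_0>0$. Together with (5), this shows that $1/\tau_*=\sup_{p>0}\lambda(p)/p$ lies in $[m,\infty)$.

Thus (14) holds with $a=0$ and $v_0=1/\tau_*$. For each $v>v_0$, (15) shows that $\varepsilon_{\rm LMI}(T,N)<\varepsilon$ forces

$$T-vN\le\Lambda+1+\beta^{-1}\ln\frac1{1-\varepsilon^2}.$$

Hence $\liminf N_{\rm LMI}/T\ge\tau_*$. Conversely, (13) gives $\limsup N_{\rm LMI}/T\le\ln r/\ln\mu(r)$ whenever $\mu(r)<1$. This proves iii). ∎

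**Remark 2.** The proof uses only (7). It therefore limits every analysis of (3) that treats each iteration as a contraction between diagonally weighted Euclidean norms, however the weights vary with $t$ and $k$.

**Remark 3.** Suppose that $g$ is a polynomial of degree $d$ and that $\operatorname{Re}g(z)=0$ at some point with $|z|=1$. Then $|1-Kg(z)|\ge1$ for all real $K$. For $b\le T-d$, taking $w_t=z^t\mathbf 1_{[1,b+d]}(t)$ in (11) gives $\sum_{t\le b}Y_k(t)\le\sum_{t\le b+d}Y_{k+1}(t)$. Iterating yields the explicit bound

$$\varepsilon_{\rm LMI}(T,N)^2\ge1-dN/T. \tag{20}$$

### A. Comparison with the Previous Literature

The upper bound (13) is a Euclidean version of the classical exponentially weighted norm argument [4]. The link between constant-gain learning and positive realness is also classical [8], as is the link between the frequency condition $|1-Kg|<1$ and good learning transients [5], [9]. Time-varying gains have been used to obtain monotonic convergence [10].

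Theorem 1 supplies a converse which is uniform over all $NT$ gains and all the Lyapunov matrices allowed in [2]. We know of no earlier lower bound for this class. The counterexample in [3] concerns constant matrices and asymptotic stability, and gives no iteration count. Formula (2) resembles the variational formulas for spreading speeds in monotone recursions [11], which suggested the use of a travelling weight.

## IV. Finite-Region Learning Beyond the DLMIs

### A. A Periodic Gain for Minimum-Phase Plants

The following gain corrects every $P$-th sample, and advances the pattern by one sample at each iteration. It is the multicolour Gauss–Seidel iteration for the lifted plant. Cyclically shifted sampling patterns have been used in ILC before [12]. What we need here is a bound that is uniform in $T$.

In this subsection the plant may be square, multivariable and time-varying, with $G_{ts}=C(t)A(t-1)\cdots A(s)B(s-1)$. We write $\|e_k\|_\infty=\max_t|e(t,k)|$.

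**Theorem 2.** Suppose that every $G_{tt}=C(t)B(t-1)$ is invertible, and that the blocks of $G$ and $H=G^{-1}$ satisfy $\|G_{ts}\|,\|H_{ts}\|\le\alpha\theta^{t-s}$ for $t\ge s$, with $0<\theta<1$. Let $\theta<\rho<1$ and $\kappa=\theta/\rho$. Choose an integer $P\ge1$ with $2\alpha^2\kappa^{P+1}<(1-\kappa)^2$, and let

$$K(t-1,k)=\begin{cases}G_{tt}^{-1},&t\equiv k\pmod P,\\0,&\text{otherwise.}\end{cases} \tag{21}$$

Then, for all $T$, $N$ and $e_0$,

$$\|e_N\|_\infty\le\frac{\alpha^2\rho^{N-P}}{(1-\theta)(1-\kappa)}\,\|e_0\|_\infty .$$

*Proof.* Let $\tilde u_k=He_k$, and put $\tilde u_k=\tilde u_0$ for $k<0$. All congruences are modulo $P$. For $k\ge0$ we have $\tilde u_{k+1}=\tilde u_k-D_kG\tilde u_k$. Thus iteration $k$ changes only the components $t\equiv k$, and for these

$$G_{tt}\tilde u_{k+1}(t)+\sum_{j=1}^{t-1}G_{t,t-j}\,\tilde u_{k+1-\bar j}(t-j)=0, \tag{22}$$

where $\bar j\in\{1,\dots,P\}$ is congruent to $j$.

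For every integer $k$ and every $t\equiv k$, define

$$f_k(t)=\sum_{j=0}^{t-1}G_{t,t-j}\,\tilde u_{k+1-j}(t-j).$$

Along a line on which $t-k$ is constant, this is multiplication by $G$. Hence

$$\tilde u_{k+1}(t)=\sum_{j=0}^{t-1}H_{t,t-j}\,f_{k-j}(t-j). \tag{23}$$

For $k<0$ we have $f_k(t)=e_0(t)$. For $k\ge0$, (22) gives

$$f_k(t)=\sum_{P<j<t}G_{t,t-j}\big[\tilde u_{k+1-j}(t-j)-\tilde u_{k+1-\bar j}(t-j)\big]. \tag{24}$$

Let $W=\sup\{\rho^{-k}|\tilde u_{k+1}(t)|:k\le N,\ t\equiv k\}$, which is finite. By (23) and (24),

$$W\le\frac\alpha{1-\kappa}\max\Big\{\|e_0\|_\infty,\ \frac{2\alpha\kappa^{P+1}}{1-\kappa}W\Big\}.$$

The choice of $P$ forces $W\le\alpha\|e_0\|_\infty/(1-\kappa)$. Each $\tilde u_N(t)$ equals $\tilde u_{k+1}(t)$ for the index $k\equiv t$ in $[N-P,N-1]$. Thus $\|\tilde u_N\|_\infty\le W\rho^{N-P}$, and $e_N=G\tilde u_N$ gives the result. ∎

Every minimum-phase plant satisfying Assumption 1 meets these hypotheses, with $\alpha$ and $\theta$ independent of $T$. Since $\|e_0\|_\infty\le\|e_0\|_2$, the requirement $\|E_N\|_{2\to\infty}<\varepsilon$ is met after $O(1+\ln(1/\varepsilon))$ iterations.

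### B. The Threshold for Plants with Arbitrary Zeros

Let $\zeta_i$ be the zeros of $g$ in $|z|<1$, counted with multiplicity, and let

$$\varepsilon_*:=\Big(1-\prod_i|\zeta_i|^2\Big)^{1/2}.$$

If there are no such zeros, then $\varepsilon_*=0$. Write $g=\mathcal Bg_o$, where $\mathcal B$ is the Blaschke product with zeros $\zeta_i$ and $\mathcal B(0)=\prod|\zeta_i|$. The orthogonal projection of $1$ onto $\mathcal BH^2$ is $\mathcal B(0)\mathcal B$. Hence $\varepsilon_*$ is the distance from $1$ to $\mathcal BH^2$, the classical limit for causal approximate inversion in $H^2$. We show that P-type gains approach this limit.

**Theorem 3.** Let Assumption 1 hold.

i) If $\varepsilon<\varepsilon_*$ and $\bar K>0$, there are $c_1,c_2>0$ such that any gains with $|K(t,k)|\le\bar K$ and $\|E_N\|_{2\to\infty}\le\varepsilon$ require $N\ge c_1T-c_2$.

ii) Suppose that $g_1\ne0$ or $\varepsilon_*=0$. If $\varepsilon>\varepsilon_*$, there are an integer $N$ and a bounded gain sequence, both independent of $T$, such that $\|E_N\|_{2\to\infty}<\varepsilon$ for every $T$.

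*Proof.* We work with semi-infinite real lower triangular matrices, so that $G=g(S)$. Passing to the leading $T\times T$ block respects products. For $R\ge1$, the norm

$$\|X\|_{(R)}=\sum_{j\ge0}R^j\sup_s|X_{s+j,s}|$$

is submultiplicative and dominates $\|X\|_{2\to\infty}$.

*Part i).* Extend the gains by zero, and fix $R>1$ with $\|G\|_{(R)}<\infty$. Then $\|E_N\|_{(R)}\le c_0^N$, where $c_0=1+\bar K\|G\|_{(R)}$. Moreover, $E_N=I-GX$ with $\|X\|_{(R)}<\infty$.

It follows that each column series $\sum_j(E_N)_{s+j,s}z^j$ lies in $1+\mathcal BH^2$, so it has norm at least $\varepsilon_*$. Its terms with $j>\ell$ have norm at most $c_0^NR^{-\ell}$. Summing the squared entries of the leading block by rows and by columns gives

$$T\varepsilon^2\ge(T-\ell)\big(\varepsilon_*^2-c_0^{2N}R^{-2\ell}\big).$$

Take $\ell=\lfloor\vartheta T\rfloor$, with $\vartheta>0$ and $(1-\vartheta)\varepsilon_*^2>\varepsilon^2$. Then $c_0^{2N}R^{-2\ell}$ is bounded below by a positive constant, which proves i).

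*Part ii).* We use Lie brackets of oscillating gains, a device familiar from averaging and extremum seeking [13]. In any unital Banach algebra, the Lie product formulas state that

$$e^{X+Z}=\lim_{j\to\infty}\big(e^{X/j}e^{Z/j}\big)^j,\qquad e^{XZ-ZX}=\lim_{j\to\infty}\big(e^{X/j}e^{Z/j}e^{-X/j}e^{-Z/j}\big)^{j^2}.$$

Work in the Banach algebra with norm $\|\cdot\|_{(1)}$. Let $\mathcal E$ be the closure of the set of finite products of factors $I-GD$, with $D$ bounded and diagonal. Define

$$\mathcal L=\{X:\ e^{sGX}\in\mathcal E\text{ for all }s\in\mathbb R\}.$$

By the product formulas, $\mathcal L$ is a closed linear space, and $X,Z\in\mathcal L$ implies $XGZ-ZGX\in\mathcal L$. It contains every bounded diagonal $D$, because $e^{sGD}=\lim_j(I+sGD/j)^j$.

Let $\Sigma$ be the additive semigroup generated by $\{i:g_i\ne0\}$. We claim that $S^jD\in\mathcal L$ for all $j\in\Sigma$ and all bounded diagonal $D$. This holds for $j=0$. Assume it for some $j$, and let $g_i\ne0$ with $i\ge1$.

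Let $\Pi_a$ be the diagonal projection onto the indices congruent to $a$ modulo $P$. Take $X=S^j\Pi_{a+i}$ and $Z=\Pi_aD$, and sum $XGZ-ZGX$ over the residues $a$. This shows that $\mathcal L$ contains

$$\sum_{l\ge0,\ l\equiv i}g_lS^{j+l}D\;-\sum_{l\ge0,\ l\equiv-i-j}g_lDS^{j+l}.$$

As $P\to\infty$, this converges to $g_iS^{i+j}D$, which proves the claim. Consequently, $(e^{-g\psi})(S)\in\mathcal E$ for every power series $\psi$ with real, absolutely summable coefficients supported in $\Sigma$.

For $0<r<1$, let $h_r(z)=g(z)/g_o(rz)$. The rational function $g_o$ has no poles in the closed unit disc. Each of its zeros $\zeta$ has $|\zeta|\ge1$, so $|z-\zeta|/|rz-\zeta|\le2/(1+r)$ on that disc. Hence

$$\limsup_{r\uparrow1}\ \max_{|z|\le1}|h_r(z)|\le1,$$

and $h_r\to\mathcal B$ in $H^2$ by dominated convergence.

Fix $0<\gamma<\mathcal B(0)$. For $r$ close to $1$, the function

$$\psi(z)=\frac1{g_o(rz)}\sum_{j\ge1}\frac{\gamma^jh_r(z)^{j-1}}j$$

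is analytic near the closed unit disc, has real coefficients, and satisfies $e^{-g\psi}=1-\gamma h_r$.

Its coefficients are supported in $\Sigma$. This is immediate if $g_1\neq0$. If $\varepsilon_*=0$, then $g_o=g$, and support in $\Sigma$ is preserved by products, reciprocals and limits.

Thus $(1-\gamma h_r)(S)\in\mathcal E$. The squared norm of each of its rows is at most $\|1-\gamma h_r\|_{H^2}^2$, which tends to $1-2\gamma\mathcal B(0)+\gamma^2$ as $r\uparrow1$. This in turn tends to $\varepsilon_*^2$ as $\gamma\uparrow\mathcal B(0)$. So some element of $\mathcal E$ has $2\to\infty$ norm below $\varepsilon$, and so does a sufficiently close finite product. ∎

For fixed $\varepsilon\in(0,1)$ and $T\to\infty$, Theorems 1–3 give the following iteration counts under Assumption 1.

| Plant | DLMI design (6) | Law (3) with bounded gains |
|---|---|---|
| $g$ is SPR | $O(1)$ | $O(1)$ |
| $g$ is not SPR, $\varepsilon_*=0$ | $\Theta(T)$ | $O(1)$ |
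| $0<\varepsilon_*<\varepsilon$, $g_1\neq0$ | $\Theta(T)$ | $O(1)$ |
| $\varepsilon<\varepsilon_*$ | $\Theta(T)$ | $\Theta(T)$ |

### C. An Exactly Solvable Family

For plants with two nonzero Markov parameters $g_0$ and $g_1$, the long-trial optimum can be found for every $N$. No bound is imposed on the gains here.

**Theorem 4.** Let $g(z)=1+\theta z$ with real $\theta\ne0$, and let $s_N=\sum_{j=0}^N\theta^{-2j}$. For $1\le N<T$,

$$\frac{1-N/T}{s_N}\le\varepsilon_{\rm opt}(T,N)^2\le\frac1{s_N}. \tag{25}$$

If $\theta=1$, so that $s_N=N+1$, then

$$\varepsilon_{\rm LMI}(T,N)^2=1-\frac NT. \tag{26}$$

*Proof.* Let $\zeta=-1/\theta$. On semi-infinite sequences, the transpose of one iteration acts by

$$(M^\top w)_s=w_s-K_s(w_s+\theta w_{s+1}), \tag{27}$$

and it fixes the sequence $\mathbf z=(\zeta^s)_{s\ge1}$. Hence $\sum_{j=0}^N(E_N)_{s+j,s}\zeta^j=1$ for $s\le T-N$. By the Cauchy–Schwarz inequality, each of these columns has squared norm at least $1/s_N$. Averaging over the $T$ rows proves the lower bound in (25).

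For the upper bound, define

$$(Fw)_s=s_N^{-1}\sum_{j=0}^N\zeta^jw_{s+j}.$$

Then $F\mathbf z=\mathbf z$ and $\|F^\top\|^2_{2\to\infty}=1/s_N$. It suffices to write $F$ as a product of $N$ operators of the form (27). We use successive elimination, as in the E-algorithm of extrapolation theory [14].

The space $\ker F$ has dimension $N$, and any $N$ consecutive entries are coordinates on it. Any $N+1$ consecutive entries are coordinates on $U=\mathbb R\mathbf z\oplus\ker F$. Indeed, if they vanish, applying $F$ shows that the component along $\mathbf z$ is zero.

Let $F_0=I$ and $1\le i\le N$. Suppose that $F_{i-1}$ is a product of $i-1$ factors (27), that it annihilates $i-1$ independent elements of $\ker F$, and that its diagonal entries are nonzero. For each $s$, consider the functionals

$$w\mapsto(F_{i-1}w)_s,\qquad w\mapsto(F_{i-1}w)_s+\theta(F_{i-1}w)_{s+1}.$$

Both have a nonzero coefficient at $w_s$. The first involves at most $N$ consecutive entries, so it is nonzero on $\ker F$. The second involves at most $N+1$, so it is nonzero on $U$. As it vanishes at $\mathbf z$, it is also nonzero on $\ker F$.

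Countably many hyperplanes cannot cover $\ker F$, so we can choose $w\in\ker F$ at which none of these functionals vanishes. Put $h=F_{i-1}w$ and

$$K_s=\frac{h_s}{h_s+\theta h_{s+1}},\qquad F_i=M^\top F_{i-1}.$$

Then $F_iw=0$, and $w$ is independent of the previous elements because $h\ne0$. Also $K_s\ne1$, so the diagonal of $F_i$ is nonzero. After $N$ steps, $F_N$ and $F$ agree on $U$. Row $s$ of each involves only the entries $s,\dots,s+N$, so $F_N=F$.

The lower bound in (26) is (20) with $z=-1$. For the upper bound, conjugate by $\operatorname{diag}((-1)^t)$, which turns $G$ into $I-S$. With gains $K_s\in[0,1]$, the matrix $M$ moves a fraction $K_s$ of the mass at site $s$ to site $s+1$, and mass leaving site $T$ disappears. As $M$ is nonnegative with column sums at most $1$, the Cauchy–Schwarz inequality gives

$$M\operatorname{diag}(\mathbf y)M^\top\le\operatorname{diag}(M\mathbf y)\qquad\text{for every nonnegative vector }\mathbf y.$$

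Start with unit mass at each site, represented by particles $x\in(0,T]$ located at $\lceil x\rceil$. Move every particle one site per iteration. A particle $x\le T-N$ stops on reaching the site $\lceil xT/(T-N)\rceil$, which takes at most $N$ steps. All other particles leave within $N$ steps.

Let $K(s-1,k)$ be the fraction of the mass at site $s$ that moves at iteration $k$, and zero if the site is empty. The final mass is then $1-N/T$ at every site. With these gains, set $\mathbf y_0=\mathbf 1$ and $\mathbf y_{k+1}=M_k\mathbf y_k+\delta\mathbf 1$. For any $\varepsilon^2>1-N/T$, the matrices $Y_k=\operatorname{diag}(\mathbf y_k)$ satisfy (7) when $\delta>0$ is small. ∎

**Remark 4.** For $0<\theta<1$, the plant $1+\theta z$ satisfies the hypotheses of Theorem 2 with $\alpha=1$. By (25), $\varepsilon_{\rm opt}(T,N)^2\ge\frac12(1-\theta^2)\theta^{2N}$ for $T\ge2N$. Thus no P-type gains achieve a rate $\rho<\theta$ over that class, while (21) achieves every $\rho>\theta$.

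### D. Illustrative Examples

**Example 1.** Consider the minimum-phase plant

$$y(t+1)=u(t)+1.6\,u(t-1)+0.64\,u(t-2),\qquad g(z)=(1+0.8z)^2.$$

The largest argument of $g$ on $|z|=r$ is $2\arcsin(0.8r)$, so $g$ is not positive real. If $0.8r\ge1/\sqrt2$, then $\mu(r)=1$. Otherwise, the inequality $|1-Kg|\ge|\sin\arg g|$ gives $\mu(r)\ge1.6r\sqrt{1-0.64r^2}\ge r$. Hence $\tau_*=1$.

By Theorem 1, the DLMIs need $(1-o(1))T$ iterations for every fixed $\varepsilon\in(0,1)$. By (20), they need at least $(1-\varepsilon^2)T/2$ iterations for every $T$.

Now use (21) with $P=2$, that is, a checkerboard of gains $0$ and $1$. The right-hand side of (24) vanishes, so (23) gives

$$\|e_N\|_\infty\le3.24\sum_{j\ge N-1}(j+1)\,0.8^j\,\|e_0\|_\infty=3.24\,(5N+20)\,0.8^{N-1}\|e_0\|_\infty .$$

Thus $64$ iterations meet $\varepsilon=10^{-3}$ for every trial length. For $T=10^4$, the DLMI design needs at least $5000$.

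**Example 2.** Up to scaling, $g(z)=1+z$ is the sampled double integrator under deadbeat state feedback. On $|z|=1$, the modulus $|1-K(1+z)|$ is minimized at every point by $K=\frac12$. So, among gains depending on $k$ only, the best squared tolerance tends, as $T\to\infty$, to

$$\Big\|\Big(\frac{1-z}2\Big)^N\Big\|_{H^2}^2=4^{-N}\binom{2N}N\sim\frac1{\sqrt{\pi N}}.$$

On long trials and for small $\varepsilon$, such gains need about $1/(\pi\varepsilon^4)$ iterations. By Theorem 4, the best gains $K(t,k)$ need about $\varepsilon^{-2}$, whereas the DLMI design needs exactly $\lfloor(1-\varepsilon^2)T\rfloor+1$. The time dependence allowed in [2] therefore yields a quadratic speed-up, which the DLMIs cannot certify.

## V. Conclusions

For stable time-invariant SISO plants of relative degree one, we have determined the long-trial performance of the finite-region ILC design of [2]. It matches that of a constant gain in an exponentially weighted norm, and it requires $\Theta(T)$ iterations unless $g$ is SPR. The same learning law needs only $O(1)$ iterations for a fixed tolerance whenever $g$ has no zero in the open unit disc. On those plants of this class that are not SPR, the design can therefore be improved by a factor of order $T$. This is the largest possible order, since the design never needs more than $T$ iterations.

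Three questions remain open. We have not extended Theorem 1 to multivariable plants. For plants that are positive real but not SPR, we have found the exact constant in the iteration count only for $g=1+z$. Finally, Theorem 3 ii) gives no estimate of the number of iterations as $\varepsilon$ approaches $\varepsilon_*$.
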